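# The Signal Threshold for Joint Selection of Multiple Graphical Models with Partially Shared Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian graphical models for related categories typically have links that occur in some categories but not in others. This paper determines how weak such links can be if a joint analysis is still to find them. Suppose there are $p$ variables and $K$ categories, each with $n$ observations and a well-conditioned precision matrix. If every link occurs in at most $m$ categories, exact recovery of the union of the graphs requires a squared link strength, summed over categories, of order
$$n^{-1}\big\{\log p+m\log\big(1+\sqrt{K\log p}/m\big)\big\}.$$
We attain this threshold in polynomial time, without knowing $m$ and without an incoherence condition. The sample size need only be proportional to the maximum degree, and we show that this requirement is also of the right order. A variant adapts to each link separately, at the price of one logarithmic factor under the square root. The resulting precision matrix estimators are consistent at the oracle rate and sparsistent, under much weaker conditions than those of Guo, Levina, Michailidis and Zhu.

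KEY WORDS: Graphical models, greedy algorithms, heterogeneous data, minimax lower bounds, sparsistency.

## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, so learning a graph amounts to locating them. For one population, this can be done by nodewise regression (Meinshausen and Bühlmann, 2006) or by penalized likelihood (Rothman et al., 2008). Nonconvex penalties remove the need for incoherence conditions (Loh and Wainwright, 2017). With several related populations one can hope for more, since a link too weak to be seen in any one category may be visible in all of them together.

Guo et al. (2009) proposed a hierarchical penalty for this setting. They assumed a fixed number $K$ of categories, bounded eigenvalues, nonzero entries bounded away from zero, and $(p+q)\log p=o(n)$, where $q$ counts the links in the union of the graphs. They proved that some local minimizer has Frobenius error $O_P(\sqrt{(p+q)(\log p)/n})$. They also proved sparsistency, under a further restriction that amounts to $q=O(1)$ unless a sharper operator norm bound is available. These guarantees have the same order as those for separate estimation.

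Convex joint estimators followed (Danaher et al., 2014). The selection results of Saegusa and Shojaie (2016), and those of Bhowal et al. (2026) for a multiplicative model, use irrepresentability conditions. The guarantee of Cai et al. (2016) depends on the matrix $\ell_1$ norm of the precision matrices. Ren et al. (2016) allow $K$ to grow and give an optimal chi-based test for one link, calibrated when $n\gg d^2(K+\log p)^2$, where $d$ is the maximum degree. Tran et al. (2020) allow $n$ of order $d$, but use exhaustive search. Zhang et al. (2021) pool the samples, treating the precision matrices as random perturbations of a common one.

Sharper results are known when the parameters are observed directly in independent Gaussian noise. Kolar et al. (2011) and Butucea et al. (2023) studied group selection in that model. The detection rates for sparse vectors of Baraud (2002), Collier et al. (2017) and Liu et al. (2021) suggest the benchmark
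$$\psi(m)=\log p+m\log\Big(1+\frac{\sqrt{K\log p}}{m}\Big) \tag{1}$$
for a group with $m$ nonzero entries out of $K$. The form of (1) comes from that literature. It can be much smaller than the signal needed to locate the nonzero entries within a group, a problem treated in regression by Liu et al. (2025).

We show that (1) is the threshold for graphical models, and that a polynomial-time method reaches it with $n$ of order $d$. Two difficulties separate this problem from the sequence model. First, undiscovered links can conceal each other and create spurious ones, even when all their entries lie far below the noise level. Second, $n$ may be much smaller than $\log p$, so restricted eigenvalue conditions fail within individual categories. To our knowledge, no earlier method for graphical models attains (1) across all degrees of sharing, even with unlimited computation.

Section 2 describes the method. Section 3 states its recovery, consistency and sparsistency properties, and Section 4 gives the lower bounds. All proofs are in the Appendix.

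## 2 Methodology

For $1\le k\le K$ we observe $n$ independent vectors from $N(0,\Sigma_0^{(k)})$, independently across categories. With unequal sample sizes, take $n$ to be the smallest. Let $\Omega_0^{(k)}=(\Sigma_0^{(k)})^{-1}=(\omega^{(k)}_{j,l})$.

For an unordered pair $e=\{j,l\}$ of distinct nodes, put $\omega_e=(\omega_{j,l}^{(1)},\dots,\omega_{j,l}^{(K)})$, and let $m_e$ be the number of its nonzero entries. Let $T_k$ be the set of links in category $k$. Write $T=\bigcup_kT_k$, $q_k=|T_k|$ and $q=|T|$, and let $d\ge1$ bound the maximum degree of $T$.

Throughout, $p\ge4$, $K\le e^p$ and $L=\log p$. Unmarked norms and inner products of vectors and arrays are Euclidean. The method uses known bounds $0<\tau_1<\tau_2$ on the eigenvalues of the $\Omega_0^{(k)}$. It also uses constants $N,\Lambda,\Lambda_0$ that depend only on these bounds and are fixed in the Appendix. We make no attempt to optimize them.

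### 2.1 The Joint Score

Fix a node $j$, let $V=\{1,\dots,p\}\setminus\{j\}$, and let $A\subset V$ be a working neighborhood. In each category we associate a regression coefficient with every $l\in V$:

- for $l\in A$, the coefficient of $x_l$ when $x_j$ is regressed on $x_A$;
- for $l\notin A$, the coefficient of $x_j$ when $x_l$ is regressed on $x_{A\cup\{j\}}$.

Given a batch of observations, compute this coefficient by least squares and multiply it by $a_n=\{n\tau_1/(16\tau_2)\}^{1/2}$. Replace the result by zero if the sample second moment matrix of the regressors has an eigenvalue below $1/(4\tau_2)$. Two disjoint batches of $\lfloor n/3\rfloor$ observations per category give independent vectors $Z_l(A),Z_l'(A)\in\mathbb R^K$.

For $i\in I=\{0,1,\dots,2\lfloor\log(1+K)\rfloor\}$, let $\phi_i(z)=\operatorname{sgn}(z)(|z|-2\sqrt i)_+$, applied entrywise, and put $h_l^i(A)=\phi_i(Z_l(A))$. Given a tuning parameter $\rho\ge L$, the score of $l$ is
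$$H_l(A)=\max_{i\in I}\Big\{\langle h_l^i(A),Z_l'(A)\rangle-\frac{KL}{\rho}e^{-i}\Big\}. \tag{2}$$
Small values of $i$ suit widely shared links, and large values suit rare ones. A category whose population coefficient is zero contributes a term of mean exactly zero to the inner product, whatever the unknown variances are. Thus no bias accumulates as $K$ grows.

### 2.2 The Algorithm

Let $r_0=\lceil\log_2(nK)\rceil$. For each node, the *basic version* of the algorithm is as follows.

**Step 0.** Set $A=\emptyset$ and $r=r_0$.

**Step 1.** Repeat $N$ times: among the variables outside $A$ with positive score, add the $\min(d,2^r)$ with the largest scores, or all of them if there are fewer.

**Step 2.** Among the variables in $A$ with score above $\Lambda\rho$, keep the $d$ with the largest scores, or all of them if there are fewer. Delete the other variables.

**Step 3.** If $r=0$, return $A$. Otherwise decrease $r$ by one and go to Step 1.

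Scores are recomputed at each of the $J=(N+1)(r_0+1)$ updates. Alternating additions and deletions is a familiar strategy (Dai and Milenkovic, 2009; Zhang, 2011; Johnson et al., 2012), and Ndaoud (2020) used a geometric schedule in iterative thresholding.

The *sequential version* takes $\rho=L$ and divides the unused observations into $J$ batches of size $\lfloor n/(3J)\rfloor$. Batch $s$ gives coefficients $Z_l^{[s]}(A)$. At update $s$, the score is the larger of (2) and
$$\max_{i\in I}\Big\{\langle h_l^i(A),Z_l^{[s]}(A)\rangle-\Lambda_0\sqrt G\,\|h_l^i(A)\|\Big\},\qquad G=J\log(pJ). \tag{3}$$
Only the linear factor is renewed. Thresholding still uses a third of the sample, which is why the splitting costs little.

### 2.3 Model Selection

For the basic version, run the algorithm for every $\rho$ in the grid $\mathcal R=\{2^sL: s=0,1,\dots,\lfloor\log_2(2K)\rfloor\}$. Call an output $A$ *complete* if, for every $\rho\in\mathcal R$, all variables outside $A$ have score at most $\Lambda\rho$. Let $\widehat A_j$ be a complete output of smallest size, or the empty set if there is none. For the sequential version, $\widehat A_j$ is the output of its single run.

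The estimated union and the estimated individual graphs are
$$\widehat T=\{\{j,l\}:j<l,\ l\in\widehat A_j\},$$
$$\widehat T_k=\Big\{\{j,l\}\in\widehat T: j<l,\ |Z_l^{(k)}(\widehat A_j)|^2>2\log(2K|\widehat T|/\alpha)\Big\},$$
where $\alpha\in(0,1)$ is an error level. Finally, with $\widehat\Sigma^{(k)}$ the sample second moment matrix, $\widehat\Omega^{(k)}$ solves the convex problem
$$\min_{\tau_1I_p\preceq\Omega\preceq\tau_2I_p}\ \operatorname{trace}(\widehat\Sigma^{(k)}\Omega)-\log\det\Omega \tag{4}$$
over matrices with off-diagonal support in $\widehat T_k$. A spectral constraint was used in a similar way by Loh and Wainwright (2017). We write $\widetilde\Omega^{(k)}$ for the solution with $\widehat T$ in place of $\widehat T_k$.

Selection takes $O\{\log(nK)\log(2K)\}$ updates per node, each consisting of least squares fits and sorting. Its cost is therefore polynomial in $n$, $p$ and $K$.

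## 3 Theoretical Properties

We use the following conditions.

**(A)** All eigenvalues of every $\Omega_0^{(k)}$ lie in $[\tau_1,\tau_2]$.

**(B1)** For some $\rho\in[L,2KL]$, every $e\in T$ satisfies
$$n\|\omega_e\|^2\ge B\Big\{\rho+m_e\log\Big(1+\frac{KL}{\rho\, m_e}\Big)\Big\}.$$

**(B2)** Every $e\in T$ satisfies
$$n\|\omega_e\|^2\ge B\Big\{L+m_e\log\Big(1+\frac{\sqrt{KL\log(nK)}}{m_e}\Big)\Big\}.$$

Condition (A) is that of Guo et al. (2009). Conditions (B1) and (B2) are alternative replacements for their lower bound on the entries. Both allow individual entries to be arbitrarily small and to have arbitrary signs.

**Theorem 1** *(Recovery of the union graph) There are constants $B$ and $C_*$, depending only on $\tau_1,\tau_2$, such that the following hold under (A).*

*(a) If $n\ge C_*d$ and (B1) holds, the basic version recovers every neighborhood of $T$, and hence $T$, with probability at least $1-p^{-2}$. In particular, this is so if $n\ge C_*d$ and, for some unknown $m$,*
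$$\max_{e\in T}m_e\le m,\qquad \min_{e\in T}n\|\omega_e\|^2\ge3B\,\psi(m). \tag{5}$$

*(b) If $n\ge C_*d\log(nK)$, $nK\le e^p$ and (B2) holds, the sequential version has the same guarantee.*

The degree need not be known, since the algorithm can be run with the largest $d$ that the sample size condition allows.

**Theorem 2** *(Consistency and sparsistency) Suppose $q\ge1$ and the conditions of either part of Theorem 1 hold. Below, $C$ depends only on $\tau_1,\tau_2$.*

*(a) With probability at least $1-p^{-2}-\alpha$, we have $\widehat\omega_e^{(k)}=0$ for all $k$ and all $e\notin T_k$. Moreover,*
$$\mathbb E\Big[\mathbf 1\{\widehat T=T\}\sum_{k=1}^K\|\widetilde\Omega^{(k)}-\Omega_0^{(k)}\|_F\Big]\le CK\sqrt{\frac{p+q}{n}}.$$

*(b) Suppose also that $n(\omega_e^{(k)})^2\ge B\log(2Kq/\alpha)$ whenever $e\in T_k$. Then the event $\mathcal E=\{\widehat T_k=T_k\text{ for all }k\}$ has probability at least $1-p^{-2}-2\alpha$, and*
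$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k=1}^K\|\widehat\Omega^{(k)}-\Omega_0^{(k)}\|_F\Big]\le C\sum_{k=1}^K\sqrt{\frac{p+q_k}{n}}.$$

To compare with Guo et al. (2009), let $K$ be fixed and let all nonzero entries be at least $\tau_3$ in absolute value. Each row of $\Omega_0^{(k)}$ has norm at most $\tau_2$, so the degree of $T$ is at most $K\tau_2^2/\tau_3^2$. With $\alpha=1/p$ and $\rho=L$, all our conditions hold once $n$ exceeds a constant multiple of $\log p$. This replaces $(p+q)\log p=o(n)$. The error bound loses its factor $\sqrt{\log p}$, sparsistency needs no further restriction on $q$, and both conclusions concern a computable estimator.

For fixed $K$, selection at this sample size is also possible with single-graph methods (Loh and Wainwright, 2017). The main content of Theorem 1 is its dependence on $K$ and $m$, which has three regimes.

**Rare links.** If $m\log(eK)\le L$, then $\psi(m)\asymp\log p$.

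**Partially shared links.** If $m\le\sqrt{KL}$, then $\psi(m)\asymp L+m\log(e\sqrt{KL}/m)$. This can be of smaller order than $L+m\log(eK/m)$, the logarithm of the number of ways to choose a link and its categories.

**Widely shared links.** If $m\ge\sqrt{KL}$, then $\psi(m)\asymp\sqrt{K\log p}$. For $m=K$, entries of order $n^{-1/2}\{(\log p)/K\}^{1/4}$ suffice. For large $K$ this is far below the standard error in any one category.

Condition (5) measures all links against the largest multiplicity. Condition (B2) measures each link against its own, so it covers mixtures of weak common links and weak individual links. Its right side has order $\psi(m_e)$ when $m_e\le\sqrt{KL}/\log(nK)$, and is always at most $B\sqrt{\log(nK)}\,\psi(m_e)$. We do not know whether this last factor can be removed for arbitrary mixtures.

## 4 Lower Bounds

Both requirements in Theorem 1(a), the signal level (5) and the sample size, have the correct order.

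**Theorem 3** *(Optimality)*

*(a) There is $c>0$, depending only on $\tau_1,\tau_2$, with the following property. Let $1\le m\le K$ and $\psi(m)\le nm$. Every estimator of $T$ fails with probability at least $1/2$ on some model satisfying (A) in which $T$ is a single link $e$, $m_e=m$ and $n\|\omega_e\|^2\ge c\,\psi(m)$.*

*(b) For every $B>0$ there is $c_B>0$, depending only on $B,\tau_1,\tau_2$, with the following property. Let $2\le d\le\sqrt p/2-1$, $n\le c_Bd$ and $K\ge K_0\log p$, where $K_0$ depends only on $n,d,B,\tau_1,\tau_2$. Every estimator of $T$ fails with probability at least $1/2$ on some model satisfying (A) in which $T$ has degree at most $d$, and every link has $m_e=K$ and $n\|\omega_e\|^2\ge B\psi(K)$.*

The restriction in (a) loses nothing. Condition (A) forces $\|\omega_e\|^2\le m\tau_2^2$, so when $\psi(m)>nm$ no link can satisfy (5) with a large constant.

Part (b) says that no fixed multiple of $\psi(K)$ suffices when $n/d$ is small enough. It does not rule out recovery from stronger signals. Ramesh et al. (2021) found a related transition in linear measurement models, where the number of measurements per sample falls below the sparsity.

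## Appendix

We use three standard facts.

**(F1)** The least singular value of a $\nu\times r$ standard Gaussian matrix is below $\sqrt\nu-\sqrt r-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

**(F2)** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013).

**(F3)** (Fano's inequality) For distributions $P_1,\dots,P_M$ and any $Q$, every estimator of the index has average error probability at least $1-\{\max_i\mathrm{KL}(P_i,Q)+\log2\}/\log M$. Also, $\mathrm{KL}\le\log(1+\chi^2)$.

The letters $c,C$ denote positive constants that depend only on $\tau_1,\tau_2$ and not on the choice of $N,\Lambda,B$. We choose $N$ first, then $\Lambda$, and then $B$ and $C_*$. Taking $C_*$ large ensures that every batch in use has size at least $32(N+2)d$. The two main batches then have size at least $n/4$, and the small batches have size at least $n/(4J)$.

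Fix a node $j$ with neighborhood $S$ in $T$, and write $m_l=m_{\{j,l\}}$. Let $\mu_l^{(k)}=\mu_l^{(k)}(A)$ be $a_n$ times the population coefficient described in Section 2.1, and let $\beta_l^{(k)}=-a_n\omega^{(k)}_{j,l}/\omega^{(k)}_{j,j}$. A subscript $U$ restricts an array to $l\in U$. The array $\mu^\circ$ agrees with $\mu$ where $\beta_l^{(k)}\neq0$ and is zero elsewhere. Define the missed signal and the excess residual variance by
$$E(A)=\|\beta_{S\setminus A}\|^2,\qquad R(A)=a_n^2\sum_k\{\operatorname{var}_k(x_j\mid x_A)-\operatorname{var}_k(x_j\mid x_V)\}.$$

**Lemma 1** *For every $A\subset V$ and $U\subset V\setminus A$,*
$$cE(A)\le R(A)\le CE(A),\qquad R(A)-R(A\cup U)\ge c\|\mu_U\|^2, \tag{6}$$
$$\|\mu_{V\setminus A}\|^2+\|\mu_A-\beta_A\|^2\le CE(A),\qquad\|\mu^\circ_{S\setminus A}\|^2\ge cE(A). \tag{7}$$
*Further, $\|\mu^{(k)}\|^2\le Cn$ for each $k$, and $E(\emptyset)\le CnK$.*

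**Proof.** Fix a category and drop its index. Put $W=V\setminus A$, $M=\operatorname{cov}(x_W\mid x_A)$ and $\sigma^2=\operatorname{var}(x_j\mid x_A)$. By (A), $\sigma^2$ and the eigenvalues of $M$ lie in $[1/\tau_2,1/\tau_1]$. Since $x_j$ equals $a_n^{-1}\beta^{\mathsf T}x_V$ plus independent noise,
$$\mu_W=M\beta_W/\sigma^2,\qquad\mu_A=\beta_A+\Sigma_{AA}^{-1}\Sigma_{AW}\beta_W.$$
The category contributes $\beta_W^{\mathsf T}M\beta_W$ to $R(A)$, and $\sigma^4\mu_U^{\mathsf T}(M_{UU})^{-1}\mu_U$ to $R(A)-R(A\cup U)$. Summing over categories gives (6) and the first part of (7).

Next, $\langle\mu_W^\circ,\beta_W\rangle=\langle\mu_W,\beta_W\rangle\ge(\tau_1/\tau_2)\|\beta_W\|^2$, so the second part of (7) follows from Cauchy–Schwarz. The remaining claims follow from $\|\beta^{(k)}\|\le a_n\tau_2/\tau_1$. □

Call $(A,U)$ *admissible* if $|A|\le(N+1)d$ and $U$ is a nonempty subset of either $A$ or $V\setminus A$. Given also indices $(i_l)\in I^U$, put
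$$D=|A\triangle S|+|U|,\qquad t=10LD,\qquad w=K\sum_{l\in U}e^{-i_l},\qquad h=(h_l^{i_l}(A))_{l\in U}.$$
For a fixed set $A$, write $\mu'=\mathbb EZ'(A)$. In the sequential version, also write $\mu''=\mathbb EZ^{[s]}(A)$, which does not depend on $s$.

**Lemma 2** *With probability at least $1-p^{-2}$, the following hold for all nodes, all admissible $(A,U)$, all $(i_l)$, and $\bar\mu\in\{\mu',\mu''\}$:*
$$\|h\|^2\le2\|\mu_U\|^2+12w+8t, \tag{8}$$
$$\tfrac18\|\mu_U^\circ\|^2-\sum_{l\in U}m_li_l-C\|\mu_U\|\sqrt t\ \le\ \langle h,\bar\mu_U\rangle\ \le\ \|\mu_U\|^2+C\|\mu_U\|\sqrt t, \tag{9}$$
$$|\langle h,Z_U'-\mu_U'\rangle|\le C\|h\|\sqrt t. \tag{10}$$
*In the sequential version, for a suitable $\Lambda_0$, we also have*
$$|\langle h_l^i,Z_l^{[s]}-\mu_l''\rangle|\le\Lambda_0\sqrt G\,\|h_l^i\| \tag{11}$$
*for all $l,i,s$, at the set $A$ used in update $s$.*

**Proof.** Fix $(A,U)$ and a batch of size $\nu$. Let $\xi_k$ indicate that the regressors in category $k$ pass the eigenvalue check. All $l\in U$ use the same regressors, and there are at most $\nu/16$ of them. By (F1),
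$$\pi_k:=P(\xi_k=0)\le e^{-\nu/32}\le1/2.$$
The coefficients computed from this batch have the form
$$\xi_k(\mu_U^{(k)}+g_k), \tag{12}$$
where we set $g_k=0$ if $\xi_k=0$. Given the regressors, $g_k$ is centered Gaussian. Its covariance is at most $a_n^2\tau_1^{-1}(4\tau_2/\nu)=n/(4\nu)$ times the identity.

For all real $u$,
$$\log\mathbb Ee^{u(\xi_k-\mathbb E\xi_k)}\le64u^2/\nu. \tag{13}$$
Indeed, if $|u|\ge\nu/64$, the left side is at most $|u|$. Otherwise it is at most $\pi_k(e^{-u}-1+u)\le u^2e^{-\nu/64}/2$.

Combine (12), (13), $\|\mu^{(k)}\|^2\le Cn$ and independence across categories. For any fixed array $v$, the array $Y$ of coefficients from the batch satisfies
$$\mathbb E\exp\langle v,Y-\mathbb EY\rangle\le\exp\{C(n/\nu)\|v\|^2\}. \tag{14}$$
Applying (14) conditionally on the first batch shows that (10) fails with probability at most $2e^{-t}$.

Now use (12) for the first batch, where the conditional covariance is at most the identity. Let $\phi$ apply $\phi_{i_l}$ to the entries indexed by $l$. Since $(|z|-a)^2\le z^2-a^2$ for $|z|\ge a$,
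$$\exp(\|\phi(g)\|^2/4)\le\sum_{Q\subset U\times\{1,\dots,K\}}\exp\Big\{\sum_{(l,k)\in Q}(g_{k,l}^2/4-i_l)\Big\}.$$
Also $\mathbb E\exp(\|g_Q\|^2/4)\le2^{|Q|/2}$. The right side therefore has expectation at most $\prod_{l\in U}(1+\sqrt2e^{-i_l})^K\le e^{\sqrt2w}$. Hence $\|\phi(g)\|^2\le6w+4t$ except with probability $e^{-t}$. This gives (8), because $\|h\|\le\|\mu_U\|+\|\phi(g)\|$.

For (9), note that $\bar\mu_U^{(k)}=c_k\mu_U^{(k)}$ with deterministic $c_k\in[1/2,1]$. Let $\zeta$ be a centered Gaussian variable and $u\ge0$. The function $\phi_i$ is odd, nondecreasing and 1-Lipschitz, and $\phi_i(z)\ge z-2\sqrt i$. Thus $(u-2\sqrt i)_+\le\mathbb E\phi_i(u+\zeta)\le u$. It follows that, for every real $u$,
$$\tfrac12(u^2-4i)_+\le u\,\mathbb E\phi_i(u+\zeta)\le u^2.$$
Given the regressors, the mean of $\langle h,\bar\mu_U\rangle$ therefore lies between
$$\tfrac14\sum_k\xi_k\|\mu_U^{\circ(k)}\|^2-\sum_{l\in U}m_li_l\qquad\text{and}\qquad\|\mu_U\|^2.$$
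By (F2), the deviation from this mean is at most $\|\mu_U\|\sqrt{2t}$, except with probability $2e^{-t}$. By (13) and $\sum_k\|\mu_U^{\circ(k)}\|^4\le Cn\|\mu_U\|^2$,
$$\sum_k\xi_k\|\mu_U^{\circ(k)}\|^2\ge\tfrac12\|\mu_U^\circ\|^2-C\|\mu_U\|\sqrt t$$
except with probability $e^{-t}$. This proves (9).

For a fixed triple $(A,U,(i_l))$, the total failure probability is at most $8e^{-t}$. Since $|I|\le p^2$, at most $Dp^{3D}\le p^{4D}$ triples have a given value of $D$. The union bound over triples and nodes gives $8p\sum_{D\ge1}p^{-6D}\le p^{-3}$.

Finally, the set used in update $s$ and its vectors $h_l^i$ are independent of small batch $s$. Apply (14) conditionally, with $n/\nu\le4J$. For $\Lambda_0$ large, each instance of (11) fails with probability at most $2(pJ)^{-8}$. There are at most $p^4J$ instances, so their total failure probability is at most $p^{-3}$. □

Let $f(m,\kappa)=m\log(1+\kappa/m)$, which increases in both arguments. For $l\in S$, put $\gamma_l=f(m_l,KL/\rho)$ in the basic version and $\gamma_l=f(m_l,\sqrt{KG})$ in the sequential version.

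**Lemma 3** *There are positive constants $c_0,C_0,B_0$, depending only on $\tau_1,\tau_2$, such that the following hold on the event of Lemma 2. For every $\rho\ge L$ and admissible $(A,U)$,*
$$\sum_{l\in U}H_l(A)\le C_0(\|\mu_U\|^2+\rho D). \tag{15}$$
*If $\|\beta_l\|^2\ge B_0(\rho+\gamma_l)$ for all $l\in S$, then also*
$$\sum_{l\in S\setminus A}H_l(A)\ge c_0E(A)-C_0\rho|A\triangle S|, \tag{16}$$
$$\sum_{l\in U}H_l(A)\ge c_0\|\beta_U\|^2-C_0\{E(A)+\rho|A\triangle S|\}\quad\text{for }U\subset S\cap A. \tag{17}$$
*In the sequential version, these statements hold with $\rho=L$ for the set and the scores used at each update.*

**Proof.** By (8), (10) and $t\le10\rho D$, for every $\varepsilon\in(0,1)$,
$$|\langle h,Z_U'-\mu_U'\rangle|\le\varepsilon\|\mu_U\|^2+Lw/\rho+C_\varepsilon\rho D. \tag{18}$$
Here we used $C\sqrt{wLD}\le Lw/\rho+C^2\rho D/4$. The term $Lw/\rho$ is exactly the sum over $U$ of the penalties in (2).

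To prove (15) for the basic version, take the maximizing indices $i_l$ and apply (9) and (18). For the sequential version, split $U$ according to whether (2) or (3) is larger. By (11), the expression maximized in (3) is at most $\langle h_l^i,\mu_l''\rangle$, so (9) handles the second part.

We next claim that, for admissible $(A,U)$ with $U\subset S$,
$$\sum_{l\in U}H_l(A)\ge\tfrac18\|\mu_U^\circ\|^2-C\varepsilon\|\mu_U\|^2-C_\varepsilon\Big(\rho D+\sum_{l\in U}\gamma_l\Big). \tag{19}$$
For $0<\kappa\le K$, the index $i=2\lfloor\log(1+\kappa/m)\rfloor$ belongs to $I$. Since $z/(1+z)\le\log(1+z)$, it satisfies
$$mi+\kappa e^{-i/2}\le5f(m,\kappa). \tag{20}$$
In the basic version, choose these indices with $\kappa=KL/\rho$. Then (9), (18) and (20) give (19).

In the sequential version, first consider the $l\in U$ with $m_l\le G$. The preceding argument applies to them with $\kappa=K$, because
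$$f(m_l,K)\le2f(m_l,\sqrt{Km_l})\le2\gamma_l.$$
For the remaining $l$ we have $G<m_l\le K$. Hence $\kappa=\sqrt{KG}\le K$ and $\gamma_l\ge G\log2$. Use (3), with the indices in (20) for this $\kappa$. By (11), the score is at least
$$\langle h_l^{i_l},\mu_l''\rangle-2\Lambda_0\sqrt G\,\|h_l^{i_l}\|.$$
Put $y_l=(\|h_l^{i_l}\|^2-12Ke^{-i_l})_+^{1/2}$. Applying (8) to the set where $y_l>0$ gives $\sum_ly_l^2\le2\|\mu_U\|^2+8t$. Moreover,
$$2\Lambda_0\sqrt G\,\|h_l^{i_l}\|\le C\kappa e^{-i_l/2}+\varepsilon y_l^2+\Lambda_0^2G/\varepsilon\le\varepsilon y_l^2+C_\varepsilon\gamma_l.$$
Together with (9), this proves (19) for the second part of $U$. Adding the two parts proves the claim.

For (16), take $U=S\setminus A$ in (19) and use (7). For (17), note that (7) gives
$$\|\mu_U^\circ\|^2\ge\tfrac12\|\beta_U\|^2-CE(A),\qquad\|\mu_U\|^2\le2\|\beta_U\|^2+CE(A).$$
In both cases, first choose $\varepsilon$ small. Then choose $B_0$ large enough to absorb $C_\varepsilon\sum_{l\in U}(\rho+\gamma_l)\le C_\varepsilon\|\beta_U\|^2/B_0$. All three inequalities hold trivially for empty sums. □

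**Proof of Theorem 1**

Work on the event of Lemma 2 and fix a node. In part (a), round the $\rho$ of (B1) down to $\mathcal R$. This increases the expression in braces by at most a factor of two. In part (b), $nK\le e^p$ implies that $G$ is at most $L\log(nK)$ times a constant depending on $N$.

Put $\lambda=\Lambda\rho$ and $\theta=2\lambda/c_0$. We have $\|\beta_l\|^2\ge cn\|\omega_{\{j,l\}}\|^2$, and $f(m,a\kappa)\le af(m,\kappa)$ for $a\ge1$. Thus, once $N$ and $\Lambda$ are fixed, a large $B$ ensures
$$\|\beta_l\|^2\ge\max\{\theta,\ B_0(\rho+\gamma_l)\},\qquad l\in S. \tag{21}$$

We show by induction that, at the start of round $r$,
$$E(A)+\theta|A\setminus S|\le2^r\theta,\qquad|A|\le d. \tag{22}$$
For $r=r_0$ this follows from $E(\emptyset)\le CnK$ if $\Lambda$ is large. Suppose (22) holds, and let $b=\min(d,2^r)$. By (21), both $S\setminus A$ and $A\setminus S$ have at most $b$ elements. Throughout the additions, therefore,
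$$|S\setminus A|\le b,\qquad|A\triangle S|\le(N+2)b,\qquad|A|\le(N+1)d.$$

Consider one addition. The added set $U$ maximizes the total score among subsets of $V\setminus A$ of size at most $b$, and $S\setminus A$ is one such subset. By (15) and (16),
$$\|\mu_U\|^2\ge cE(A)-CN\rho b.$$
By (6), $R(A\cup U)\le(1-c)R(A)+CN\rho b$ for some $c\in(0,1)$. The set $A'$ reached after $N$ additions thus satisfies
$$E(A')\le C(1-c)^N2^r\theta+CN\rho b. \tag{23}$$

The set $A''$ retained in Step 2 maximizes $\sum_l\{H_l(A')-\lambda\}$ among subsets of $A'$ of size at most $d$. Compare it with $S\cap A'$. Writing $U_0=A''\setminus S$ and $U_1=(S\cap A')\setminus A''$, we get
$$\sum_{l\in U_0}\{H_l(A')-\lambda\}\ge\sum_{l\in U_1}\{H_l(A')-\lambda\}.$$
Bound the left side by (15), noting that $\|\mu_{U_0}(A')\|^2\le CE(A')$ by (7). Bound the right side by (17), noting that $\lambda|U_1|\le c_0\|\beta_{U_1}\|^2/2$ by (21). The result is
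$$\theta|U_0|+\|\beta_{U_1}\|^2\le C\{E(A')+N\rho b\}.$$
Since $E(A'')=E(A')+\|\beta_{U_1}\|^2$, inequality (23) gives
$$E(A'')+\theta|A''\setminus S|\le C\{(1-c)^N+N/\Lambda\}2^r\theta.$$
Choose $N$, and then $\Lambda\ge3C_0$, so that the right side is at most $2^{r-1}\theta$. This completes the induction. After round $0$ the left side is at most $\theta/2$, which by (21) forces $A''=S$. Part (b) follows.

For part (a) it remains to check the rule in Section 2.3. We have shown that $S$ is one of the outputs. It is complete, because $\mu_l(S)=0$ for $l\notin S$, so (15) gives $H_l(S)\le C_0\rho$ for every $\rho\in\mathcal R$.

Let $A$ be any complete output, and put $u=|A\setminus S|$ and $v=|S\setminus A|$. At the value of $\rho$ satisfying (21), completeness and (16) give
$$\lambda v\ge2\lambda v-C_0\rho(u+v).$$
Hence $v\le u/2$. If $A\ne S$, then $u>0$ and $|A|=|S|+u-v>|S|$. Therefore $\widehat A_j=S$.

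Finally, suppose (5) holds, with $m\le K$ without loss of generality. Take $\rho=\psi(m)\in[L,2KL]$ and $z=\sqrt{KL}/m$. Then
$$\frac{KL}{\rho m}\le\frac{z^2}{\log(1+z)}\le z(1+z).$$
It follows that $f(m_e,KL/\rho)\le2m\log(1+z)\le2\psi(m)$, so (B1) holds. □

**Proof of Theorem 2**

Consider the $Kq$ statistics that define the $\widehat T_k$, computed at the true neighborhoods. By (12) they have the form $\xi(\beta+g)$, where $g$ is conditionally centered Gaussian with variance at most one. Put $u^2=2\log(2Kq/\alpha)$. With probability at least $1-\alpha$, all these $g$ satisfy $|g|\le u$. On the intersection with the event of Theorem 1, $\widehat T_k\subset T_k$ for all $k$, which is sparsistency.

Under the condition in (b), a large $B$ gives $|\beta|>2u$ for every nonzero entry. Since $|\omega_e^{(k)}|\le\tau_2$, the same condition gives $n\ge128\log(2Kq/\alpha)$. All the relevant $\xi$ then equal one, except with probability $Kqe^{-n/128}\le\alpha$. This proves the bound on $P(\mathcal E)$.

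Now solve (4) with a deterministic support $F\supset T_k$, and let $\Delta$ be the error of the solution. On the feasible set, the Hessian of the objective is at least $\tau_2^{-2}$ times the identity, and $\Omega_0^{(k)}$ is feasible. Hence
$$0\ge\langle\widehat\Sigma^{(k)}-\Sigma_0^{(k)},\Delta\rangle+\|\Delta\|_F^2/(2\tau_2^2).$$
The matrix $\Delta$ is supported on $p+2|F|$ fixed entries, and each entry of $\widehat\Sigma^{(k)}$ has variance at most $2/(n\tau_1^2)$. Cauchy–Schwarz gives $\mathbb E\|\Delta\|_F\le C\sqrt{(p+|F|)/n}$. On the events in the theorem, $\widetilde\Omega^{(k)}$ and $\widehat\Omega^{(k)}$ equal these solutions for $F=T$ and $F=T_k$, respectively. □

**Proof of Theorem 3**

Let $\tau=(\tau_1+\tau_2)/2$. We construct precision matrices close to the identity and multiply them by $\tau$. This yields (A) and changes no divergence.

*Part (a).* Define $\delta>0$ by $3n\delta^2=c'\psi(m)/m$, where $c'\le1/20$. Since $\psi(m)\le nm$, a small $c'$ makes $\delta$ as small as (A) requires.

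For a pair $e$, choose $m$ categories uniformly at random. In each of them, give the two variables correlation $\pm\delta$, with independent uniform signs. All other correlations are zero and all variances are one. After rescaling, $n\|\omega_e\|^2\ge\tau^2nm\delta^2=c\,\psi(m)$. Let $P_e$ be the resulting mixture law of the data, and let $Q$ be the law with no correlations.

In one category, the likelihood ratios for signs $s,s'$ have inner product $(1-ss'\delta^2)^{-n}$ under $Q$. This follows by diagonalizing the two covariance matrices and integrating. Averaging over signs gives
$$1+g:=\frac{(1+\delta^2)^n+(1-\delta^2)^n}{2(1-\delta^4)^n}\le\cosh(n\delta^2)\cosh^n(2\delta^2)\le\cosh(3n\delta^2).$$
Let $Y$ be the overlap of two independent uniform $m$-subsets of the categories. The expectation of a convex function of $Y$ is at most its expectation under the binomial law with parameters $m$ and $m/K$ (Hoeffding, 1963, Theorem 4). Therefore
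$$\mathrm{KL}(P_e,Q)\le\log\mathbb E(1+g)^Y\le m\log(1+gm/K).$$

Put $z=\sqrt{KL}/m$. If $L/m\ge\log(1+z)$, the right side is at most $m\log(1+g)\le3mn\delta^2\le L/10$. Otherwise $3n\delta^2\le\log(1+z)/10$, and convexity gives
$$g\le\{\cosh\log(1+z)-1\}/10\le z^2/20.$$
The divergence is then at most $gm^2/K\le L/20$.

There are $p(p-1)/2\ge\max(p,6)$ pairs. By (F3), the average error probability is at least $1-1/10-\log2/\log6>1/2$.

*Part (b).* Put $b=d-1$ and $\eta=b\epsilon^2$, where $\epsilon>0$ is small. Given signs $s,s',u_1,\dots,u_b$, define a block of $d+1$ variables as follows. The pair $(x_1,x_2)$ has precision matrix with diagonal entries $1$ and off-diagonal entry $s\eta$. The other variables are
$$y_r=\epsilon u_r(x_1+s'x_2)+\zeta_r,\qquad1\le r\le b,$$
with independent standard Gaussian $\zeta_r$.

In the precision matrix of the block, each $y_r$ is linked to $x_1$ and $x_2$ by entries of size $\epsilon$. The entry for $(x_1,x_2)$ is $(s+s')\eta$, and there are no other links. Let $P_0$ and $P_1$ be the laws of $n$ observations with $s'=-s$ and $s'=s$, respectively, mixed over uniform $s,u_1,\dots,u_b$.

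Now regard $x_1,x_2,y_r$ as vectors in $\mathbb R^n$. The densities $p_0,p_1$ relative to the standard Gaussian law satisfy $p_1-p_0=\frac12(F_+-F_-)(\Gamma_+-\Gamma_-)$, where
$$F_\pm=(1-\eta^2)^{n/2}e^{\mp\eta\langle x_1,x_2\rangle},\qquad\Gamma_\pm=\prod_{r=1}^b\cosh(\epsilon\langle y_r,x_1\pm x_2\rangle)\,e^{-\epsilon^2\|x_1\pm x_2\|^2/2}.$$
As $\epsilon\to0$ with $n$ and $d$ fixed, $p_0\to1$ and
$$\frac{p_1-p_0}{\eta\epsilon^2}\to-2\langle x_1,x_2\rangle\sum_{r=1}^b\{\langle y_r,x_1\rangle\langle y_r,x_2\rangle-\langle x_1,x_2\rangle\}.$$
Let $X$ collect all the coordinates. By Taylor's formula and $\cosh\ge1$, each of $|F_+-F_-|/\eta$, $|\Gamma_+-\Gamma_-|/\epsilon^2$ and $1/p_0$ is bounded, for small $\epsilon$, by a fixed polynomial in $\|X\|$ times $\exp(C_{n,d}\,\epsilon\|X\|^2)$. Dominated convergence therefore gives
$$\frac{\chi^2(P_1,P_0)}{\eta^2\epsilon^4}\to4b\,\mathbb E\big[\langle x_1,x_2\rangle^2\{\|x_1\|^2\|x_2\|^2+\langle x_1,x_2\rangle^2\}\big]\le8bn(n+2)^2\le72bn^3.$$
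Thus $\chi^2(P_1,P_0)\le100n^3\eta^4/b$ whenever $\epsilon$ is below a bound depending only on $n$ and $d$.

Form $M=\lfloor p/(d+1)\rfloor\ge\sqrt p\ge6$ independent blocks, leaving any remaining variables isolated. Under hypothesis $i$, block $i$ follows $P_1$ and the other blocks follow $P_0$, independently across categories. These hypotheses have distinct union graphs of degree at most $d$, and every link occurs in every category.

Choose $\eta$ so that $\tau^2nK\eta^2=2B\sqrt{KL}$. If $K/L\ge K_0$ with $K_0\ge1$ large, then $\epsilon$ is small enough for the bound on $\chi^2$, for (A), and for $\epsilon\ge\eta$. After rescaling, every link satisfies
$$n\|\omega_e\|^2\ge2B\sqrt{KL}\ge B\psi(K).$$
The divergence of each hypothesis from the law in which all blocks follow $P_0$ is at most
$$K\chi^2(P_1,P_0)\le\frac{400B^2nL}{\tau^4b}\le\frac L{20}\le\frac{\log M}{10},$$
provided $n\le c_Bd$ with $c_B$ small. By (F3), the average error probability exceeds $1/2$. □
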